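# Beyond Boxes: A Trichotomy for Conditioning Sum-Product Expressions on Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-product expressions, the representation behind the SPPL language, can be conditioned exactly on finite unions of boxes. We ask what it costs to condition them approximately on an event that couples several variables, such as $X\le Y$ or $|X-Y|\le 1$, as the probability $p$ of the event tends to zero. For each event written with arithmetic, exponentials and logarithms, the worst-case size of the posterior is bounded, polylogarithmic in $1/p$, or polynomial in $1/p$. With two variables it is $\Theta(1)$, $\Theta(\log(1/p))$ or $\Theta(1/p)$. The class is determined by how the event behaves when its points exchange coordinates, and it is decidable for polynomial constraints. The closed events of the first class are exactly those that SPPL supports. One deterministic algorithm certifies relative error at polylogarithmic cost throughout the first two classes. On every event of the third class, even randomized algorithms need polynomially many queries to the prior.

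## 1 Introduction

Exact inference is most valuable when the evidence is unlikely. Rejection sampling spends about $1/p$ draws per posterior sample on an event of probability $p$. Saad, Rinard and Mansinghka [1] show that sum-product expressions avoid this cost: they are closed under conditioning, and the work does not grow as the event becomes rare.

That result depends on their restriction (R3), under which each numeric transformation has a single argument. Every event is then a finite union of boxes. Comparing two variables is ruled out, as are the support-vector machine and neural network benchmarks discussed in [1, Sec. 6.1].

Other events can be approximated by boxes, but conditioning divides the error by $p$. General approximation theorems therefore give sizes polynomial in $1/p$, and the advantage over sampling is lost. We ask *for which multivariate events this loss can be avoided*.

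**Our Work.** We answer this question with a combinatorial test. Given $h$ points of $\mathbb R^h$, form a *crossover* by taking one coordinate from each point. Within any long list of points of the event, we look for $h$ points whose crossovers stay in the event. Table 1 shows the possible outcomes.

| Class | Crossovers that can always be kept in the event | Posterior size | Example |
|---|---|---|---|
| I | all | bounded | SPPL events; $X\ne Y$ |
| II | some, but not all | $(\log(1/p))^{\Theta(1)}$ | $X\le Y$; $X^2+Y^2\le1$ |
| III | none | $(1/p)^{\Theta(1)}$ | $Y-1\le X\le Y+1$ |

*Table 1. The three classes of events.*

**Trade-offs.** We fix the event and take the worst case over priors. Exponents depend on the number of variables in the event, although the program may have arbitrarily many others. Size bounds concern expressions that keep the variables of the event in different leaves. Running times count real operations and queries to primitive distributions. We report no experiments.

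**Key contributions.**

- **A trichotomy for posterior size** (Sec. 4), with a converse to the closure theorem of [1]: a closed event has cost independent of its rarity only if it is a finite union of boxes.
- **A certified inference algorithm** (Sec. 5), built from SPPL's `condition` and `prob` queries. Its cost is polylogarithmic in $1/p$ on every event where any algorithm with the same access to the prior has cost $p^{-o(1)}$.
- **A decision procedure** (Sec. 6) that finds the class of any event given by polynomial constraints.

## 2 Overview

Two events defined by linear inequalities show the difference between the last two classes.

### 2.1 Comparing Two Variables

Let $X,Y$ be independent on $\{1,\dots,n\}$, with $\Pr[X=a]\propto 9^a$ and $\Pr[Y=b]\propto 9^{-b}$. Given $X\le Y$, the pair is nearly uniform on the diagonal. A mixture of products needs $\Omega(n)$ components to approximate this posterior. However, creating this much dependence required an event of probability $9^{-\Theta(n)}$.

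No product prior does better. If $x\le y$ and $x'\le y'$, then $x\le y'$ or $x'\le y$. We show that this exchange property alone limits the dependence that conditioning can create.

### 2.2 Matching within a Tolerance

Now let $X,Y$ be independent and uniform on $\{2,4,\dots,2n\}$. Given $|X-Y|\le1$, the pair is again uniform on a diagonal, but the event has probability $1/n$. Here exchanging coordinates between two of the points $(2a,2a)$ always leaves the event.

## 3 Events, Expressions, and Crossovers

**Events.** Fix real program variables $X_1,\dots,X_h$, with $h\ge2$. An *event* is a set $E\subseteq\mathbb R^h$ that is first-order definable in $(\mathbb R,+,\times,\exp)$ with real constants. This covers the predicates obtained from SPPL's numeric operators by dropping (R3).

This structure is o-minimal [20]. We use the following standard consequences [8]:

- Definable sets are Borel.
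- The sets in a definable family have boundedly many connected components.
- The boundary of a definable subset of $\mathbb R^k$ has dimension below $k$.
- A definable function of one variable is, on finitely many pieces, continuous and either constant or strictly monotone.

Implicit constants may depend on $E$, but never on the prior.

**Boxes and Grids.** A *box* is a product of intervals, which may be points or unbounded. An event is *rectangular* if it is a finite union of boxes. These are the real-valued events of SPPL.

A *grid* consists of finitely many cuts on each axis, which split the axis into points and open intervals. A *cell* is a product of such pieces. It is *mixed* if it meets both $E$ and its complement. The *inner hull* of $E$ is the union of the cells contained in $E$, and the *outer hull* is the union of those meeting $E$.

**Sum-Product Expressions.** An expression $S$ is a directed acyclic graph of mixtures, independent products and leaves, as in [1, Sec. 3]. Its size $|S|$ counts nodes and edges. A leaf may carry any univariate distribution, so conditioning on a box does not increase size.

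An SPPL leaf may also define several variables from one sample, as in $X_2=X_1+1$. This hides a multivariate constraint inside the leaf. We call $S$ *separated* if no leaf defines two of $X_1,\dots,X_h$. SPPL's conditioning algorithm preserves separation.

**Definition 3.1.** The *cost* $c_E(p)$ is the least $s$ with the following property. For every product distribution $\mu$ on $\mathbb R^h$ with $\mu(E)\ge p$, some separated expression of size at most $s$ is within total variation distance $1/4$ of $\mu(\cdot\mid E)$.

Sec. 5 treats general priors and arbitrary accuracy.

**Definition 3.2.** A *crossover* of $x^1,\dots,x^h\in\mathbb R^h$ is a point $(x_1^{\pi(1)},\dots,x_h^{\pi(h)})$, where $\pi$ is a permutation. A set is *$t$-crossable* if every list of $t$ of its points, with repetitions allowed, has $h$ entries with some crossover in the set. It is *fully $t$-crossable* if every such list has $h$ entries with all their crossovers in the set. We omit $t$ to mean "for some $t$".

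An event is in **class I** if it is fully crossable, in **class II** if it is crossable but not fully crossable, and in **class III** otherwise.

## 4 Conditioning on Multivariate Events

We now state the main result. Write $\ell=\log_2(1/p)$.

**Theorem 4.1 (Trichotomy).** *Let $E\subseteq\mathbb R^h$ be an event. As $p\to0$:*

1. *in class I, $c_E(p)=O(1)$;*
2. *in class II, $\Omega(\ell)\le c_E(p)\le \ell^{h-1}(\log\ell)^{O(1)}$;*
3. *in class III, $\Omega(p^{-1/(h-1)})\le c_E(p)\le O(p^{-(h-1)})$.*

*For $h=2$, a nonempty event has cost $\Theta(1)$, $\Theta(\ell)$ or $\Theta(1/p)$, respectively.*

Appx. B proves the upper bounds and Appx. C the lower bounds. In particular, no event has an intermediate cost such as $\log\log(1/p)$ or $2^{\sqrt\ell}$.

The next result, proved in Appx. D, locates SPPL in this classification.

**Theorem 4.2 (Converse to closure).** *Every rectangular event is in class I, and every event in class I has rectangular closure. Hence a closed event has bounded cost if and only if it is an SPPL event.*

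The upper bounds rest on the following lemma, which compares a posterior with the product of its own marginals. It applies to all Borel sets.

**Lemma 4.3 (Near independence).** *Let $\mu$ be a product distribution and let $U$ be a Borel set with $\mu(U)\ge p>0$. Put $P=\mu(\cdot\mid U)$, and let $Q$ be the product of the marginals of $P$. For $0<\eta<1$ and every Borel set $A$,*

$$P(A)\le K\,Q(A)+\eta, \tag{1}$$

*where we may take:*

- *(a) $K=t^h/\eta^{h-1}$, if $U$ is fully $t$-crossable;*
- *(b) $K=(2t)^h(4hL^{h-1}/\eta)^{h-1}$ with $L=2+\log_2\frac{2h}{\eta p}$, if $U$ is $t$-crossable;*
- *(c) $K=(h/\eta)^h/p$, for any $U$.*

The proof is in Appx. A. To apply the lemma, cut each axis at $N$ quantiles of the *posterior*. The mixed cells have $Q$-mass $O(1/N)$, so Eq. (1) makes them negligible once $N$ is a large multiple of $K$.

**Remark 4.4.** The expressions constructed for Thm. 4.1 are flat mixtures of products. For such mixtures, neither upper exponent $h-1$ can be lowered (Appx. C.4). For $h\ge3$ we do not determine the exponent of each individual event.

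## 5 Computing Certified Posteriors

The posterior quantiles are not known in advance. However, every outer hull of a crossable event is itself crossable, and SPPL can condition on a hull exactly. Lst. 1 uses each hull to choose the cuts for the next.

By *$N$-cuts* of a distribution on $\mathbb R$ we mean fewer than $N$ points that leave mass at most $2/N$ in each remaining open interval. The quantiles at $1/N,\dots,(N-1)/N$ are an example.

```
enclose(S, E, ε):
  G ← the grid with no cuts;  U ← R^h;  N ← 2
  repeat
    S' ← condition(S, U)
    for each i, add to G the N-cuts of X_i under S'
    I', U' ← the inner and outer hulls of E in G
    if prob(S, I') ≥ (1-ε)·prob(S, U'):  return (I', U')
    if prob(S, U') > prob(S, U)/2:       N ← 2N
    U ← U'
```

*Listing 1. Enclosing an event between two SPPL events.*

We charge unit cost for each of the following:

- a real arithmetic operation or comparison;
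- a *leaf query*, which returns an interval probability or a quantile of a variable at a leaf;
- a test of whether a box meets $E$ or lies inside it.

For polynomial constraints, quantifier elimination reduces the last test to a fixed number of sign tests on the endpoints.

**Theorem 5.1.** *Let $S$ be a separated prior with $\Pr[E]=p>0$, and let $0<\varepsilon<1$. Then Lst. 1 returns rectangular events $I\subseteq E\subseteq U$ with $\Pr[I]\ge(1-\varepsilon)\Pr[U]$. Its cost is polynomial in $|S|$, $1/\varepsilon$ and $\log(1/p)$ if $E$ is crossable. For every event, its cost is polynomial in $|S|$, $1/\varepsilon$ and $1/p$.*

The output brackets $\Pr[E]$ to relative error. Moreover, `condition(S, I)` is within total variation $\varepsilon$ of the posterior on *all* program variables, and it can be reused for later queries. The algorithm is not told $p$, $t$ or the class of $E$.

The following lower bound assumes nothing about how an algorithm represents distributions.

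**Theorem 5.2.** *Let $E$ be in class III. Suppose a randomized algorithm accesses a product prior through leaf queries. Suppose that, whenever $\Pr[E]\ge p$, it estimates $\Pr[E]$ to relative error $1/4$ with probability at least $2/3$. Then it makes $\Omega(p^{-1/h}/\log(1/p))$ queries in the worst case.*

Quantile queries can simulate sampling, so this also covers adaptive samplers that use such access. The proofs are in Appx. B.3 and Appx. C.3.

## 6 Classifying Events

Crossability refers to lists of unbounded length, so Tarski's decision procedure does not apply to it directly. Appx. E nevertheless proves the following.

**Theorem 6.1.** *There is an algorithm that finds the class of any event given by a Boolean combination of polynomial inequalities with rational coefficients.*

Many common events can be classified by hand.

**Additive scores.** An event $\sum_i f_i(X_i)\ge0$ is $h$-crossable, because the $h$ cyclic crossovers of $h$ points have the same total score as the points. This includes linear classifiers and balls.

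**Monotone classifiers.** Every upward-closed event is crossable. By the Erdős–Szekeres theorem, a long list contains $h+1$ points that are monotone in each coordinate. Take the $k$ nonincreasing coordinates from the first $k$ points and the others from the last $h-k$. This crossover dominates point $k+1$.

**Rankings.** The event $X_1\le\dots\le X_h$ is $h$-crossable. For $i=1,\dots,h$ in turn, take coordinate $i$ from the unused point on which it is smallest.

**Unions and box conditions.** Crossability is preserved by finite unions, by the pigeonhole principle, and by intersection with a product set. By Thm. 4.2, every closed, nonrectangular event obtained in these ways is in class II.

**Disequations.** The event $X\ne Y$ is in class I. Color pairs $a<b$ of listed points by whether $x^a=y^b$ and whether $x^b=y^a$. Ramsey's theorem gives a monochromatic triple. On that triple, either equality would force $x=y$ at the middle point.

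**Bands and wedges.** The band of Sec. 2.2 is in class III. It is the decision region of a ReLU network with two hidden units. The triangle $0\le Y\le X\le\min(2Y,1)$ is also in class III, as the points $(3^{-a},3^{-a})$ show. Thus a triangle can be exponentially more costly than a disc.

## 7 Related Work

To our knowledge, events have not previously been classified by the cost of conditioning as a function of rarity.

**Sum-Product Expressions.** We build on the closure and linear-time theorems of [1]. Closest in aim is the work of Sidheekh and Natarajan [18], who enclose Voronoi cells in boxes to certify inference in probabilistic circuits. They prove convergence and estimate the additive gap under uniform refinement. Thm. 5.1 controls relative error uniformly over leaf distributions. Our size lower bounds end with a standard rank argument, of the kind used for sum-product networks in [15].

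**Volume Computation.** Several systems bound program probabilities by refining regions of the input space [2, 4, 17], recently in combination with sampling [16]. They accept broader classes of programs, but do not give polylogarithmic bounds in $1/p$ for arbitrary priors. Adapting a grid to marginal distributions goes back to VEGAS [13].

Li and Shi [14] give a relative-error approximation scheme for a single sum of independent variables, using interval queries. Their cost is polynomial in the number of variables, which ours is not. For a fixed number of variables, Thms. 5.1 and 5.2 identify all events that admit polylogarithmic dependence on rarity.

**Regularity Lemmas.** Semialgebraic and o-minimal relations have product partitions whose mixed cells have small *prior* mass [7, 11, 19]. Lemma B.2 is a folklore result of this kind. Applying these results with error $\varepsilon p$ gives sizes polynomial in $1/p$. We reduce this to polylogarithmic size for crossable events and show that no other event allows it.

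For $h=2$, crossability means having no large induced matching. Eq. (2) below is a weighted, multivariate relative of the classical edge bound for such graphs [10].

**Ramsey Theory over the Reals.** Bukh and Matoušek [5], building on work of Rosenthal, decide Ramsey statements about sequences of real numbers. Appx. E uses their normal form in each coordinate. Our sequences consist of points of $\mathbb R^h$, and we use valuation rings to handle the interaction between coordinates.

## 8 Conclusion

Among closed events, SPPL supports exactly those whose conditioning cost is independent of rarity. Allowing polylogarithmic cost admits exactly the crossable events, which include linear classifiers, monotone classifiers and rankings. They can be handled by repeated calls to exact conditioning, and for polynomial constraints they can be recognized before any prior is supplied.

## A Near Independence

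*Proof of Lemma 4.3.* Let $g_i=dP_i/d\mu_i$ be the density of the $i$th marginal of $P$. Then $0\le g_i\le1/p$, and $P(g_i(X_i)<\gamma)\le\gamma$ for every $\gamma>0$.

Let $U^+$ be the part of $U$ where all $g_i(x_i)$ are positive. Then $P(U^+)=1$, and on $U^+$ we have $dP=\rho\,dQ$, where

$$\rho(x)=\frac1{\mu(U)\prod_i g_i(x_i)}.$$

It suffices to show that $B=\{x\in U^+:\rho(x)>K\}$ has $P(B)\le\eta$.

We first claim that every $t$-crossable Borel set $D\subseteq U^+$ satisfies

$$Q(D)\ge (P(D)/t)^h. \tag{2}$$

Assume $P(D)>0$, and draw $t$ independent points from $P(\cdot\mid D)$. There are at most $t^h$ ways to form a crossover from them, and at least one lands in $D$. Each crossover is distributed as the product of the marginals of $P(\cdot\mid D)$, a measure bounded by $P(D)^{-h}Q$. The union bound gives Eq. (2).

If also $\rho\ge\kappa$ on $D$, then $Q(D)\le P(D)/\kappa$, and therefore

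$$P(D)\le (t^h/\kappa)^{1/(h-1)}. \tag{3}$$

**Case (a).** Among any $t$ points of $B$, some $h$ have all their crossovers in $U$, and hence in $U^+$. The product of $\rho$ over their $h$ cyclic crossovers equals its product over the points themselves. So one of these crossovers lies in $B$. Thus $B$ is $t$-crossable, and Eq. (3) with $\kappa=K$ gives $P(B)\le\eta$.

**Case (b).** Outside a set of $P$-mass at most $\eta/2$, every $g_i(x_i)$ lies in $[\eta/(2h),1/p]$. This range meets at most $L$ dyadic intervals $[2^j,2^{j+1})$. For each $h$-tuple $b$ of the corresponding integers, put

$$T_b=\prod_i\{r:2^{b_i}\le g_i(r)<2^{b_i+1}\},\qquad D_b=U\cap T_b,\qquad \kappa_b=\frac{2^{-h-\sum_i b_i}}{\mu(U)}.$$

Since $T_b$ is a product set, $D_b$ is $t$-crossable. On $D_b$ we have $\kappa_b<\rho\le2^h\kappa_b$, so $D_b$ meets $B$ only if $\kappa_b>2^{-h}K$.

The values $\kappa_b$ lie in a geometric progression of ratio 2, and at most $L^{h-1}$ tuples share a value. Eq. (3) now gives

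$$P(B)\le\frac\eta2+L^{h-1}\sum_{j\ge0}\Big(\frac{(2t)^h}{2^jK}\Big)^{\frac1{h-1}}\le\frac\eta2+2hL^{h-1}\Big(\frac{(2t)^h}{K}\Big)^{\frac1{h-1}}=\eta .$$

**Case (c).** Outside a set of $P$-mass at most $\eta$, every $g_i(x_i)$ is at least $\eta/h$, and so $\rho\le K$. ∎

## B Upper Bounds

### B.1 Mixtures and Grids

**Lemma B.1.** *Under a separated expression $S$, the joint law of any $k$ of the $X_i$ is a mixture of at most $|S|^{k-1}$ product distributions.*

*Proof.* The case $k=1$ is trivial. For $k\ge2$, sample from the root and follow the child that contains all $k$ variables. Since $S$ is separated, this reaches a product node that splits them into $r\ge2$ groups. There are at most $|S|$ such nodes. By induction, each contributes at most $|S|^{k-r}$ products. ∎

**Lemma B.2.** *For each event $E$ there is a constant $C$ such that, for every grid with fewer than $N$ cuts per axis:*

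1. *both hulls are disjoint unions of at most $CN^{h-1}$ boxes;*
2. *if each factor of a product distribution $Q$ gives mass at most $2/N$ to each open interval on its axis, the mixed cells have total $Q$-mass at most $C/N$.*

*Proof.* For (1), let $c$ be a cell on the first $h-1$ axes. Consider the set of $r$ for which $c\times\{r\}$ lies in $E$, and the set for which it meets $E$. Both range over definable families, so they have $O(1)$ components. Hence the cells of either hull above $c$ merge into $O(1)$ boxes.

For (2), we claim that a set $F\subseteq\mathbb R^k$ from a fixed definable family has $O(N^{k-1})$ mixed *open* cells. Each such cell is connected, so it meets the boundary $Z$ of $F$. Within its closure, choose a cell $c$ of least dimension $d$ that meets $Z$. Any one $c$ is chosen by at most $2^k$ open cells, so it suffices to count the possible $c$.

Suppose $d\ge1$, and let $A$ be the affine hull of $c$. By minimality, $Z\cap c=Z\cap\bar c$. This set is both open and closed in $Z\cap A$, so it contains a component of $Z\cap A$. There are $O(N^{k-d})$ flats $A$, each contributing $O(1)$ components.

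If $d=0$, then $c$ is a grid vertex in $Z$. A definable set of dimension below $k$ contains $O(N^{k-1})$ vertices, uniformly in families. For $k=1$ this holds because the set is finite. For $k>1$, the vertical lines that meet it infinitely often lie over a set of dimension below $k-1$, to which induction applies. Every other vertical line meets it $O(1)$ times. This proves the claim.

Now group the cells of the full grid by the axes on which they are points, and by those points. A group with $k\ge1$ remaining axes consists of the open cells in one section. By the claim, its mixed cells have mass $O(N^{k-1})(2/N)^k$ times the mass of the fixed points. For each choice of axes, the masses of the fixed points sum to at most 1. A single point is never mixed, so the total is $O(1/N)$. ∎

### B.2 The Upper Bounds of Theorem 4.1

Apply Lemma 4.3 with $U=E$ and $\eta=1/32$. Take $N\ge CK/\eta$ with $N=O(K)$, and use $N$-cuts of the marginals of $P$. By Eq. (1) and Lemma B.2, the inner hull $I$ has $P(I)\ge1-2\eta$.

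Thus $\mu(\cdot\mid I)$ is within $1/16$ of $P$, and it is a mixture of $O(K^{h-1})$ products. This gives $O(1)$ in class I and $O(p^{-(h-1)})$ in class III. For crossable events it gives

$$O\big(\ell^{(h-1)^3}\big) \tag{4}$$

products, which is $O(\ell)$ when $h=2$.

To improve the exponent, use the sets $D_b$ from Appx. A. We have $P(\rho>K)\le\eta$, and also $P(\rho<\eta)\le\eta$. The number $m$ of sets $D_b$ that meet $\{\eta\le\rho\le K\}$ is

$$O(L^{h-1}\log(K/\eta))=O(\ell^{h-1}\log\ell).$$

Among these, retain the ones with $P(D_b)\ge\eta/m$. They carry mass at least $1-4\eta=7/8$.

The density $dQ/d\mu$ varies by at most a factor $2^h$ on $T_b$. For each retained $b$, Eq. (2) therefore gives

$$\mu(E\mid T_b)\ge2^{-h}Q(D_b)\ge\big(\eta/(2mt)\big)^h=\ell^{-O(1)}.$$

The prior $\mu(\cdot\mid T_b)$ is a product, and its posterior given $E$ is $P(\cdot\mid D_b)$. By Eq. (4), this posterior is within $1/16$ of a mixture of $(\log\ell)^{O(1)}$ products. Mixing over the retained $b$ gives $\ell^{h-1}(\log\ell)^{O(1)}$ products and total error below $1/4$. ∎

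### B.3 Proof of Theorem 5.1

The hulls always enclose $E$, so any output is correct. We must bound the cost.

**Hulls inherit crossability.** Suppose $E$ is $t$-crossable, and take $t$ points of an outer hull $U$. Replace each by a point of $E$ in the same cell. Some crossover of the replacements lies in $E$. The corresponding crossover of the original points lies in the same cell as that one, and hence in $U$. So $U$ is $t$-crossable.

**One round.** Put $\eta=\varepsilon/8$ and $R=|S|^{h-1}$. By Lemma B.1, the prior on $X_1,\dots,X_h$ is a mixture of at most $R$ products $\mu^k$. Its posterior given the current $U$ is $P=\sum_k w_kP^k$, where $P^k=\mu^k(\cdot\mid U)$.

The terms with $w_k<\eta/R$ have total weight at most $\eta$. Every other term satisfies

$$\mu^k(U)\ge w_k\Pr[U]\ge p\eta/R,$$

and its marginals are at most $R/\eta$ times those of $P$. Let $K$ be the constant of Lemma 4.3 at probability $p\eta/R$, from case (b) if $E$ is crossable and case (c) otherwise. Summing Eq. (1) over these terms gives

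$$P(A)\le K(R/\eta)^h\,Q(A)+2\eta,$$

where $Q$ is the product of the marginals of $P$.

The set $U'\setminus I'$ lies in $U$. It also lies in the mixed cells of the grid formed by this round's cuts alone. By Lemma B.2,

$$\Pr[U'\setminus I']\le\tfrac\varepsilon2\Pr[U]\quad\text{whenever}\quad N\ge N^*:=4CK(R/\eta)^h/\varepsilon .$$

**Number of rounds.** Once $N\ge N^*$, any round with $\Pr[U']>\Pr[U]/2$ returns. Hence $N=O(N^*)$ throughout. Every round that does not return either doubles $N$ or at least halves $\Pr[U]$, which never falls below $p$. There are therefore $O(\log(1/p)+\log N^*)$ rounds, each adding $O(N^*)$ cuts per axis.

**Work per round.** We find the hulls by testing every cell, and store them as disjoint unions of boxes. Then `prob` and `condition` run box by box, each in time $O(|S|)$.

A marginal of $S'$ is a mixture of polynomially many leaf distributions restricted to intervals. Take as candidate cuts the quantiles of all these components at the levels $j/N$. Each open gap left by the candidates has marginal mass at most $1/N$. For $j=1,\dots,N-1$, keep the first candidate at which the marginal distribution function reaches $j/N$. The kept points are $N$-cuts.

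The total cost is thus polynomial in $|S|$, $N^*$ and $\log(1/p)$. Substituting the two values of $K$ gives the two stated bounds. ∎

## C Lower Bounds

An *$n$-diagonal* is the uniform distribution on $n$ points of the plane whose first coordinates are distinct and whose second coordinates are distinct.

**Lemma C.1.** *If the law of $(X_i,X_j)$ under a separated $S$ is within $\delta$ of an $n$-diagonal, then $|S|\ge(1-2\delta)n$.*

*Proof.* Let $M$ be the matrix of masses that $S$ assigns to the $n\times n$ array spanned by the diagonal. By Lemma B.1, its rank is at most $|S|$. The entries of $\mathrm{Id}/n-M$ have absolute values summing to at most $2\delta$. The orthogonal projector $W$ onto $\ker M$ has entries in $[-1,1]$, so

$$(n-|S|)/n\le\operatorname{tr}\big((\mathrm{Id}/n-M)W\big)\le2\delta.\qquad∎$$

For a sequence of points $x^1,x^2,\dots$ and an index tuple $a$, write $x[a]=(x_1^{a_1},\dots,x_h^{a_h})$. The *pattern* of $a$ records the order relations and equalities among its entries.

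Call the sequence *homogeneous* if the truth of $x[a]\in E$ depends only on the pattern of $a$. We then speak of accepted and rejected patterns. By Ramsey's theorem, every sufficiently long sequence has a homogeneous subsequence of any prescribed length.

### C.1 Size in Class II

Since $E$ is not fully crossable, it contains arbitrarily long homogeneous sequences that reject some pattern with distinct entries. Since $E$ is crossable, these sequences also accept such a pattern once they are long enough.

Any two orders are connected by adjacent transpositions. So some accepted order becomes rejected when two adjacent entries $a_i<a_j$ are exchanged.

Fix the other indices in that order, outside a window of $2n$ consecutive indices. Number the window $1,\dots,2n$, and put $u_r=x_i^{2r-1}$ and $v_s=x_j^{2s}$. With the other coordinates fixed, $(u_r,v_s)$ satisfies $E$ exactly when $r\le s$. In particular, the $u_r$ are distinct, as are the $v_s$.

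Let $\Pr[X_i=u_r]\propto9^r$ and $\Pr[X_j=v_s]\propto9^{-s}$, and make the other variables constant. Then $\Pr[E]\ge\Pr[X_i=u_1]\ge9^{-n}$.

The posterior weights are proportional to $9^{r-s}$ for $r\le s$. They total $n$ on the diagonal and at most $n/8$ elsewhere, so the posterior is within $1/9$ of an $n$-diagonal. Lemma C.1 with $\delta=1/4+1/9$ gives $c_E(p)\ge5n/18$ for $n=\lfloor\log_9(1/p)\rfloor$. ∎

### C.2 Size in Class III

Since $E$ is not crossable, it contains a homogeneous sequence of length $hn$ that rejects every pattern with distinct entries. The constant pattern is accepted.

Choose an accepted pattern with the largest number $k$ of distinct entries, so that $1\le k\le h-1$. It divides the axes into groups $J_1,\dots,J_k$, listed by increasing index. For $i\in J_g$, draw $a_i$ independently and uniformly from the block $\{(g-1)n+1,\dots,gn\}$. Then $X=x[a]$ has a product distribution.

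If the indices agree within every group, then $a$ has the chosen pattern. Otherwise it has more than $k$ distinct entries and is rejected. Thus $\Pr[E]=n^{k-h}\ge n^{1-h}$.

Some group contains two axes $i\ne j$. The values $x_i^r$ are distinct across its block. Otherwise we could change $a_i$ in an accepted tuple without moving the point, which would give an accepted pattern with $k+1$ distinct entries. The same holds for $j$.

The posterior of $(X_i,X_j)$ is therefore an $n$-diagonal. Lemma C.1 gives $c_E(p)\ge n/2$ for $n=\lfloor p^{-1/(h-1)}\rfloor$. This completes the proof of Thm. 4.1. ∎

### C.3 Proof of Theorem 5.2

Use the construction of Appx. C.2 with $n=\lfloor p^{-1/h}\rfloor$. Alice and Bob hold subsets $A$ and $B$ of the block for $i$ and $j$, both containing its first element. Draw $a_i$ uniformly from $A$ and $a_j$ uniformly from $B$, leaving the other indices as before. Then

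$$\Pr[E]=\frac{|A\cap B|}{|A||B|}\,n^{k+1-h}\ge n^{-h}\ge p .$$

The players exchange $|A|$ and $|B|$, and simulate the algorithm with shared randomness. The answer to a query about $X_i$ or $X_j$ is a fraction with denominator at most $n$, or one of $n$ known values. It takes $O(\log n)$ bits to send.

Relative error $1/4$ distinguishes $|A\cap B|=1$ from $|A\cap B|\ge2$. This solves set disjointness on $n-1$ elements, which requires $\Omega(n)$ bits of randomized communication [12]. The algorithm therefore makes $\Omega(n/\log n)$ queries. ∎

### C.4 Flat Mixtures

Let $H$ be the set of points of $\{-n,\dots,n\}^h$ with coordinate sum zero. It is a largest level set of the sum, and $|H|=\Omega(n^{h-1})$.

Under the uniform prior, the event $\sum_iX_i=0$ has probability $\Theta(1/n)$, and its posterior is uniform on $H$. Under prior weights proportional to $9^{x_i}$, the event $\sum_iX_i\le0$ has probability at least $9^{-O(n)}$, and its posterior is within $1/9$ of uniform on $H$.

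Each axis-parallel line meets $H$ at most once. Under any product distribution, the points of $H$ with some coordinate of marginal mass below $1/(4h)$ therefore have total mass at most $1/4$. At most $(4h)^h$ points remain.

So a mixture of $r$ products has total variation distance at least $3/4-r(4h)^h/|H|$ from the uniform distribution on $H$. Both posteriors need $r=\Omega(n^{h-1})$, which proves Remark 4.4. ∎

## D Closed Events of Bounded Cost

*Proof of Theorem 4.2.* A long list of points in a rectangular event has $h$ entries in one box. So rectangular events are in class I.

The closure of a fully $t$-crossable set is fully $t$-crossable. Indeed, approximate a list in the closure by lists in the set, and pass to a subsequence on which the same $h$ positions work. It remains to show that a closed, fully crossable event $E$ is rectangular.

We use induction on $h$, starting from the fact that definable subsets of $\mathbb R$ are rectangular. Each section $E_r=\{y:(r,y)\in E\}$ is closed and fully crossable, and hence rectangular.

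Call $s$ a *break* of $E_r$ on axis $j$ if the slice of $E_r$ at $y_j=s'$ is not constant for $s'$ near $s$. There are finitely many breaks, and $E_r$ is a union of cells of the grid they form. The breaks are definable uniformly in $r$. So, apart from finitely many points, the $r$-axis splits into finitely many open intervals on each of which:

- the breaks are continuous functions of $r$, each constant or strictly monotone;
- the same cells, labelled by their positions in the grid, belong to $E_r$.

If all these functions are constant, $E$ is rectangular. Suppose instead that a break $f$ on axis $j$ is strictly monotone on one of the intervals.

Since $E_r$ is closed, its slice at $f(r)$ contains both neighboring slices. Since $f(r)$ is a break, one containment is strict. Thus some cell $c(r)\subseteq E_r$ has side $\{f(r)\}$, and replacing this side by an adjacent open interval gives a cell $c'(r)$ disjoint from $E_r$.

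Shrink the interval so that distinct breaks on each axis have disjoint ranges, and each open side of $c(r)$ contains a number independent of $r$. We can then choose $x(r)\in\{r\}\times c(r)$ so that every coordinate after the first is either a constant or a strictly monotone break.

By full crossability, there are $h$ distinct parameters whose points $x(r)$ have all their crossovers in $E$. Choose two of them, $r$ and $r'$, such that $f(r')$ lies on the same side of $f(r)$ as $c'(r)$. Take a crossover $(r,y)$ whose coordinate $j$ comes from $x(r')$.

Each moving coordinate of $y$ lies in an open interval adjacent to the corresponding side of $c(r)$. Each constant coordinate lies in the side itself. Hence the cell of $y$ has $c'(r)$ in its closure. That cell is contained in the closed set $E_r$, a contradiction. ∎

## E Deciding the Class

Let $\Pi$ be a set of permutations of $\{1,\dots,h\}$. A sequence in $E$ *avoids* $\Pi$ if $x[a]\notin E$ whenever $a_{\pi(1)}<\dots<a_{\pi(h)}$ for some $\pi\in\Pi$.

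The event $E$ fails to be crossable exactly when arbitrarily long sequences avoid all permutations. By Ramsey's theorem, it fails to be fully crossable exactly when arbitrarily long sequences avoid some single permutation. It therefore suffices to decide, for a given $\Pi$, whether arbitrarily long sequences avoid it.

### E.1 A Decidable Theory

Let $\mathsf T$ be the theory of real closed fields $\mathbb F$ with convex subrings $O_1,\dots,O_h$, which need not be distinct or proper. We use two facts.

**(F1)** *Satisfiability in $\mathsf T$ is decidable.* Convex subrings form a chain, so there are finitely many possible patterns of inclusions and equalities among the $O_i$ and $\mathbb F$. It suffices to see that each pattern gives a complete theory.

With no proper subring this is Tarski's theorem, and with one it is due to Cherlin and Dickmann [6]. In general, the largest proper subring is a henselian valuation ring with nontrivial divisible value group and real closed residue field. The smaller subrings are preimages of convex subrings of that residue field. In residue characteristic zero, the Ax–Kochen–Ershov theorem states that the theory of a henselian valued field is determined by those of its value group and residue field, even when the latter carries extra predicates [9]. Completeness follows by induction on the length of the chain.

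**(F2)** *In a model of $\mathsf T$, each definable subset of $\mathbb F$ is a finite union of convex sets.* This holds in every expansion of an o-minimal structure by convex predicates [3].

Associate with a convex subring $O$ two chains of nonempty sets:

$$\{u\in O:u>c\}\ \text{ for }1\le c\in O,\qquad\qquad \{u:O<u<c\}\ \text{ for }c>O .$$

The second chain is used only when $O\ne\mathbb F$. A *tail* over $O$ is the image of one of these chains under $u\mapsto A+Bu$ or $u\mapsto A+B/u$, with $A,B\in\mathbb F$. We allow $B=0$. For a tail $\mathcal T$, write $\forall^{\mathcal T}y$ to mean "for all $y$ in some member of $\mathcal T$".

**Proposition E.1.** *Arbitrarily long real sequences in $E$ avoid $\Pi$ if and only if some model of $\mathsf T$ has tails $\mathcal T_i$ over $O_i$ such that:*

1. *every product of members of $\mathcal T_1,\dots,\mathcal T_h$ meets $E(\mathbb F)$;*
2. *for every $\pi\in\Pi$,*

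$$\forall^{\mathcal T_{\pi(1)}}y_{\pi(1)}\cdots\forall^{\mathcal T_{\pi(h)}}y_{\pi(h)}:\ y\notin E(\mathbb F).$$

Here $E(\mathbb F)$ is defined by the same polynomial formula as $E$. The existence of such tails is a first-order sentence that can be computed from this formula. So Thm. 6.1 follows from the proposition and (F1).

### E.2 Proof of Proposition E.1

Let $\varphi_{\pi,k}$ be the formula in (2) with its first $k$ quantifiers removed.

**From tails to sequences.** We choose $x^1,x^2,\dots\in E(\mathbb F)$ in turn, maintaining

$$\varphi_{\pi,k}\big(x_{\pi(1)}^{a_1},\dots,x_{\pi(k)}^{a_k}\big)\quad\text{for all }\pi\in\Pi,\ k\le h,\ a_1<\dots<a_k. \tag{5}$$

The case $k=0$ is (2). Each step places finitely many requirements on each coordinate $i$ of the new point. By the instances of Eq. (5) already established, each requirement holds throughout some member of $\mathcal T_i$. The members form a chain, so (1) supplies a suitable point.

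The case $k=h$ says that the sequence avoids $\Pi$. For each finite length, the existence of such a sequence transfers from $\mathbb F$ to $\mathbb R$.

**From sequences to tails.** By Ramsey's theorem and compactness, some real closed field $\mathbb F$ has an order-indiscernible sequence $(x^a)_{a\in\mathbb Q}$ in $E(\mathbb F)$ that avoids $\Pi$.

Fix an axis and write $z_a$ for that coordinate of $x^a$. For $0<a<1$, let $H_a$ be the convex hull of $\{z_b:a<b<1\}$. We construct a tail *equivalent* to $(H_a)$, meaning that every member of either family contains a member of the other. The normal form below follows [5].

If $z_a$ is constant, take $B=0$. Otherwise it is strictly monotone. By indiscernibility, $|z_c-z_b|\ge|z_b-z_a|$ holds either for all $a<b<c$ or for none. For $-2<a<3$, put $v_a=|z_a-z_{-2}|$ in the first case and $v_a=1/|z_3-z_a|$ in the second. In both cases $(v_a)$ is positive and indiscernible, and $v_b\ge2v_a$ for $a<b$.

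Likewise, $v_c/v_b\ge v_b/v_a$ holds for all $a<b<c$ or for none. In the following two cases, $a$ and $b$ range over $(0,1)$.

- **It always holds.** Put $u_a=v_a/v_{-1}\ge2$. Then $u_b\ge u_a^2$ for $a<b$. Hence $O=\{w:|w|\le u_a\text{ for some }a\}$ is a convex subring. The $u_a$ increase cofinally in $O$, so their hulls are equivalent to the first chain.
- **It never holds.** Put $u_a=v_2/v_a\ge2$. Then $u_a>u_b^2$ for $a<b$. Hence $O=\{w:|w|<u_a\text{ for all }a\}$ is a proper convex subring. The $u_a$ exceed $O$ and eventually fall below any given element that exceeds $O$, so their hulls are equivalent to the second chain.

In every case $z_a=A+Bu_a^{\pm1}$ for fixed $A$ and $B$, which gives the required tail.

Condition (1) holds because $x^b$ lies in any given product of members once $b$ is close enough to 1.

For (2), we prove Eq. (5) for indices in $(0,1)$ by downward induction on $k$. The case $k=h$ is avoidance. For $k<h$, fix $a_1<\dots<a_k$, and consider the values of the next variable that satisfy $\varphi_{\pi,k+1}$. By induction, this definable set contains $x^b_{\pi(k+1)}$ for all $b$ close enough to 1. By (F2) it is a finite union of convex sets. The sequence is monotone, so one of these convex sets contains some $H_a$, and hence a member of $\mathcal T_{\pi(k+1)}$. This proves $\varphi_{\pi,k}$, and the case $k=0$ is (2). ∎
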